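# Exponentially Bounded Pfaffian Networks with Variable Activations and a Margin: Polynomial Fat-Shattering Dimension and PSPACE/poly

Claude

*Autonomous unpublished manuscript*

The known polynomial bounds on the VC dimension of Pfaffian networks require the network to be Pfaffian in its inputs and parameters jointly. We drop this requirement, so that the differential equations defining the activation functions may themselves be trained. Suppose that the coefficients, and the values of the Pfaffian chain on the input cube $[0,1]^k$, are bounded by $R$. We prove that the fat-shattering dimension at margin $\gamma$ is polynomial in the number of parameters, the length and degree of the chain, $\log k$, $\log R$, and $\log\log(4/\gamma)$. The method also determines the Boolean power of such networks. Polynomial size Pfaffian networks, with activations depending on the input length, exponentially bounded real coefficients and values, and a separation that may be doubly exponentially small, decide exactly the languages in PSPACE/poly. A single node already has this power.

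## INTRODUCTION

This paper concerns the sample complexity and the computational power of neural networks whose Pfaffian activation functions are not fixed in advance.

Karpinski and Macintyre [KM97] obtained polynomial bounds on the VC dimension of Pfaffian networks from Khovanskii's theory [K91]. For $l$ weights, $m$ nodes, and activations from a Pfaffian chain of length $q$, their dominant term is $(lmq)^2$. Their Section 4.6 takes up the following problem.

*How much more can a network with analog activations compute, on Boolean inputs, than a Boolean circuit?*

They show by counting that no single small architecture computes every Boolean function. This identifies no complexity class. Nor does it exclude that each Boolean function is computed by a small network with a Pfaffian activation chosen to suit it. The obstacle is that [KM97] needs a chain in the inputs and the parameters together. Differentiating a Pfaffian function with respect to a coefficient of its chain produces new functions, and there is no reason for this process to stop. Later bounds, such as [BNS24] and the o-minimal finiteness theorem of [KCS26], likewise assume joint tameness in inputs and parameters.

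In this paper we assume a chain in the inputs only. In exchange we assume a bound $R$ on the coefficients and values of the chain, and we use a margin $\gamma$. We prove three results.

(1) With $k$ inputs, $l$ parameters, and a chain of length $q$ and degree $D$, the fat-shattering dimension is $O(lq^2L^3)$, where $L=D\log R+\log(klq)+\log\log(4/\gamma)$ (Theorem 2). Rounding the parameters and applying Gronwall's inequality gives only a bound exponential in $L$.

(2) Pfaffian networks of polynomial size, with $R\le 2^{\mathrm{poly}(n)}$ and separation at least $2^{-2^{\mathrm{poly}(n)}}$, decide exactly PSPACE/poly (Theorem 8). Here the size includes the description of the chains, which may depend on the input length $n$. Every such language is decided by one node with separation $1/2$.

(3) One parameter in a chain of length $q$ and bounded degree, with $R=2^{O(q^2)}$, can shatter $\Omega(q^2)$ points (Theorem 11).

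Thus (2) settles the problem above for general Pfaffian activations, under the stated bounds. By comparison, constant depth sigmoidal networks with polynomial weights and inverse polynomial separation are polynomially equivalent to threshold circuits [MSS91]. For recent work on the sigmoid, including the question whether unrestricted sigmoidal networks lie in P/poly, see [LRWW26]. We do not settle that question, and we do not improve the bound of [KM97] for the sigmoid.

A Pfaffian chain with coefficients of size $2^n$ is a dynamical system running for exponential time. Systems with feedback can have VC dimension linear in the running time [KS98]. We show that a triangular system can be solved in a number of rounds logarithmic in the running time, however unstable it is. The characterizations of PSPACE by differential equations in [BGGP23; BB24] impose robustness or numerical stability. Stability also governs the guarantees for parallel Newton methods [G26]. We need no such hypothesis.

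Several ingredients are borrowed. Counting sign vectors along a computation comes from [W68; GJ95], and replacing real constants by advice comes from [CG97]. Integrating in parallel from many initial values goes back to [N64]. Our distortion estimate is the classical one of one-dimensional dynamics [dMvS93]. The lower bounds use clocked targeting equations, as in [B95], and a layered evaluation of quantified formulas similar to that in [Ka10].

Section 1 fixes the definitions, and Section 2 proves the dimension bound. Section 3 constructs Pfaffian chains that compute. Section 4 treats Boolean functions, and Section 5 discusses optimality.

## 1. THE SETTING

**1.1.** Logarithms are to base 2, and all implied constants are absolute. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

Let $k,l,q,D\ge1$ and $R\ge2$ be integers. Write $v=(v_1,\dots,v_k)$ for the inputs and $y=(y_1,\dots,y_l)$ for the parameters. A *Pfaffian scheme* $A$ of format $(k,l,q,D,R)$ consists of real polynomials

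$$P_{ji}(v,y,z_1,\dots,z_j),\qquad I_j(y),\qquad Q(v,y,z_1,\dots,z_q)\qquad(1\le j\le q,\ 1\le i\le k),$$

each of degree $\le D$ and norm $\le R$. Call $y\in[-R,R]^l$ *admissible* if there are $C^1$ functions $F_1,\dots,F_q:[0,1]^k\to[-R,R]$ with

$$\frac{\partial F_j}{\partial v_i}=P_{ji}(v,y,F_1,\dots,F_j),\qquad F_j(0)=I_j(y).$$

These functions form a Pfaffian chain in $v$. They are unique, as one sees by restricting to rays from $0$. Put

$$\tau(v,y)=Q(v,y,F_1(v),\dots,F_q(v)).$$

Nothing is assumed about derivatives with respect to $y$.

Points $v^1,\dots,v^V\in[0,1]^k$ are *$\gamma$-shattered* if there are thresholds $\theta_1,\dots,\theta_V$ with the following property. For each $E\subseteq\{1,\dots,V\}$, some admissible $y$ has $\tau(v^i,y)\ge\theta_i+\gamma$ for $i\in E$ and $\tau(v^i,y)\le\theta_i-\gamma$ for $i\notin E$. The largest such $V$ is the *fat-shattering dimension* $\mathrm{fat}_\gamma(A)$. It plays the role of the VC dimension in learning real-valued functions [ABCH97].

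**1.2.** *Examples.* (a) Consider all Pfaffian functions on $[0,1]^k$ with chains of length $q$ and defining polynomials of degree $\le d$, whose coefficients and chain values are bounded by $R_0$. Make every coefficient and every initial value a parameter. The whole class is then contained in one scheme, with

$$l\le(kq+1)\tbinom{k+q+d}{d}+q,\qquad D=d+1,\qquad R=\max\left(\lceil R_0\rceil,\tbinom{k+q+d}{d}\right).$$

(b) A feedforward network gives a scheme in which both the weights and the coefficients of the activation chains are parameters. See 4.3.

**1.3.** *Programs.* A *program* of size $S$ starts with a list of real inputs and works in rounds. In each round it evaluates at most $S$ prescribed polynomials, of degree $\le S$, in the numbers already listed. It appends each value to the list, together with a *test bit*, which is 1 if the value is $\ge0$ and 0 otherwise. Designated entries of the final list are the outputs.

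We use the following known result.

**THEOREM 1.** *Consider $M$ real polynomials of degree $\le d$ in $l$ variables, where $d\ge2$.*

(a) *They realize at most $(8edM)^l$ sign vectors in $\{-,0,+\}^M$* [W68; GJ95].

(b) *If their coefficients are integers of at most $b$ bits, the realized sign vectors can be listed in work space $(l\log(Md)+\log b)^{O(1)}$* [R92; see also KP09].

## 2. THE MAIN RESULT

**2.1.** Our dimension bound is the following.

**THEOREM 2.** *Let $A$ be a Pfaffian scheme of format $(k,l,q,D,R)$, and let $0<\gamma\le1$. Then*

$$\mathrm{fat}_\gamma(A)=O(lq^2L^3),\qquad L=D\log R+\log(klq)+\log\log(4/\gamma).$$

For Example 1.2(a) with $d$ fixed, this is polynomial in $k$, $q$, $\log R_0$, and $\log\log(4/\gamma)$. We derive it from an approximation theorem.

**THEOREM 3.** *Let $A$ be as above, let $p\ge1$ be an integer, and put $L=D\log R+\log(kqp)$. There is a program with inputs $v,y$, with $O(qL)$ rounds and size $2^{O(L)}$, whose output is within $2^{-p}$ of $\tau(v,y)$ for every $v\in[0,1]^k$ and every admissible $y$.*

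**2.2.** We first treat one unknown function, in discrete time. Fix $T=2^h\ge4$ and put

$$\eta=\frac1{32T},\qquad K=4^T,\qquad B=2T(h+1).$$

Let $N\ge B+h+5$ be an integer and $\delta=2^{-N}$. Then $K^{h+1}\delta=2^{B-N}\le\eta$.

For $1\le t\le T$, let $\varphi_t^+$ and $\varphi_t^-$ be holomorphic on $|w|<4$ and real on the real axis. Assume

$$|\varphi_t^\pm(w)-w|\le\tfrac1{50}\quad(|w|<4),\qquad \varphi_t^-(\varphi_t^+(w))=w\quad(-3\le w\le3).$$

The program does not see these maps. It receives the coefficients of real polynomials $f_t^\pm$, of degree $\le d$, such that $|f_t^\pm-\varphi_t^\pm|\le\delta$ on $|w|<4$. By Cauchy's inequalities, each map $\psi$ among the $\varphi_t^\pm$ and $f_t^\pm$ satisfies

$$\tfrac12\le|\psi'(w)|\le2,\qquad|\psi''(w)|\le1\qquad(|w|\le3).\tag{1}$$

A *block* of level $i$ is a set $I=\{a,a+1,\dots,a+2^i\}\subseteq\{0,\dots,T\}$ with $2^i\mid a$. An *orbit* on $I$ is a sequence $(x_t)_{t\in I}$ in $[-2,2]$ with $x_t=\varphi_t^+(x_{t-1})$ for $t>a$. It also satisfies $x_{t-1}=\varphi_t^-(x_t)$, so any one entry determines it. Sequences are measured in the maximum norm.

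Let $\Gamma=\eta\mathbb Z\cap[-2,2]$. Two orbits can separate exponentially fast. Nevertheless, the $O(T^2)$ orbits that meet $\Gamma$ approximate all the others at all times.

**LEMMA 4.** *For every orbit $x$ on $I$ there is an orbit $x^*$ on $I$, with an entry in $\Gamma$, such that $\|x-x^*\|\le\eta$.*

*Proof.* We may assume that no entry of $x$ is in $\Gamma$. Let $J_t$ be the open interval between consecutive points of $\Gamma$ that contains $x_t$. Consider the starting values whose iterates lie in $J_t$ for every $t\in I$. They form a nonempty bounded open set, and its supremum does not belong to it. By continuity the iterates of the supremum lie in the closures of the $J_t$. Hence one of them is an endpoint. ∎

**2.3.** A *$(\rho,\varepsilon)$-table* for $I$ is a family of real sequences $r^{t,g}$ on $I$, indexed by $(t,g)\in I\times\Gamma$, with this property:

> If an orbit $x$ on $I$ has $\|x\|\le\rho$ and $x_t=g$, then $\|x-r^{t,g}\|\le\varepsilon$.

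Entries that correspond to no such orbit are arbitrary.

**LEMMA 5.** *Let $\delta\le\varepsilon\le\eta/K$, and let $a$ be either endpoint of a block $I$. There is a program with $O(1)$ rounds and size $(TNd)^{O(1)}$ that does the following. Given the $f_t^\pm$, a $(\rho+\eta,\varepsilon)$-table for $I$, and a number $w$, it returns a sequence within $K\varepsilon$ of every orbit $x$ on $I$ with $\|x\|\le\rho$ and $|x_a-w|\le\varepsilon$.*

*Proof.* Suppose $a$ is the left endpoint. For the right endpoint, reverse time and use $f^-,\varphi^-$. Renumber $I$ as $\{0,\dots,n\}$, drop the superscript $+$, and fix an orbit $x$ as in the statement.

Call a real sequence $c$ *valid* if $c_0=w$ and $|c_t-f_t(c_{t-1})|\le7\varepsilon$ for $1\le t\le n$. A valid sequence satisfies

$$|c_t-x_t|\le(9\cdot2^t-8)\varepsilon\le K\varepsilon-\varepsilon<\eta.\tag{2}$$

Indeed, (2) at time $t-1$ puts $c_{t-1}$ in $[-3,3]$, and then (1) gives $|c_t-x_t|\le7\varepsilon+\delta+2|c_{t-1}-x_{t-1}|$. So it suffices to find a valid sequence.

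For each entry $r$ of the table define polynomials

$$\Delta_t(u)=f_t(r_{t-1}+u)-f_t(r_{t-1}),\qquad H_t=\Delta_t\circ\cdots\circ\Delta_1,\qquad H_0(u)=u.$$

Let $[H_t]$ be the part of $H_t$ of degree $\le N$, and form the candidate

$$c_t=r_t+[H_t](w-r_0).\tag{3}$$

The program tests all candidates and returns the first valid one, or zero if there is none. We show that some candidate is valid.

Take $x^*$ from Lemma 4. Since $\|x^*\|\le\rho+\eta$, the table has an entry $r$ with $\|r-x^*\|\le\varepsilon$. Then $\|r\|\le5/2$ and $|r_t-f_t(r_{t-1})|\le4\varepsilon$. Put $u_t=H_t(w-r_0)$ and $\tilde c_t=r_t+u_t$. We have $\tilde c_0=w$ and

$$|\tilde c_t-f_t(\tilde c_{t-1})|=|r_t-f_t(r_{t-1})|\le4\varepsilon.\tag{4}$$

Thus (2) applies to $\tilde c$, and

$$|u_t|\le|\tilde c_t-x_t|+|x_t-x_t^*|+|x_t^*-r_t|\le2\eta.$$

We extend this bound to a complex disc. Let $m_t=|f_t'(r_{t-1})|$ and $M_t=m_1\cdots m_t$. For complex $|u|\le1/2$, (1) gives

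$$m_t|u|(1-|u|)\le|\Delta_t(u)|\le m_t|u|(1+|u|).$$

The left inequality yields $2\eta\ge|u_t|\ge M_t|u_0|(1-2\eta)^T$, so $M_t|u_0|\le4\eta$. Since $(1+16\eta)^T<2$, the right inequality yields, by induction on $t$,

$$|H_t(\zeta)|\le M_t|\zeta|(1+16\eta)^t\le16\eta\qquad(|\zeta|\le2|u_0|).$$

By Cauchy's inequalities, the term of degree $j$ in $H_t(u_0)$ has absolute value at most $16\eta\,2^{-j}$. (If $u_0=0$, every term vanishes.) Hence $\|c-\tilde c\|\le2^{-N}\le\varepsilon$. Together with (1) and (4), this gives $|c_t-f_t(c_{t-1})|\le\varepsilon+4\varepsilon+2\varepsilon$. So $c$ is valid.

It remains to bound the size. The $\Delta_t$ have no constant term. By induction on $t$, the coefficient of $u^j$ in $H_t$ therefore has degree $\le jt$ in their coefficients. Thus (3) has degree $O(TNd)$ in the inputs. One round computes the $O(T^2)$ candidates, and a second tests them. The indicator $b_r$ that the candidate $c^{(r)}$ is valid is a product of $2n$ test bits. A third round computes

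$$\sum_r c^{(r)}\,b_r\prod_{r'<r}(1-b_{r'}),$$

which has degree $O(T^3)$. ∎

**LEMMA 6.** *There is a program with $O(h)$ rounds and size $(TNd)^{O(1)}$, depending only on $T,N,d$, with the following property. If $x$ is an orbit on $\{0,\dots,T\}$ with $\|x\|\le1$, then from $x_0$ and the $f_t^\pm$ it computes $x$ to within $2^{B-N}$.*

*Proof.* We build $(2-i\eta,K^i\delta)$-tables for all blocks of level $i$ simultaneously. For a block $\{t-1,t\}$, take the sequences $(g,f_t^+(g))$ and $(f_t^-(g),g)$ with $g\in\Gamma$.

A block of level $i+1$ is the union of two blocks of level $i$ with a common endpoint $a$. Given $(t,g)$, take the entry $r=r^{t,g}$ from a half that contains $t$. Continue it across the other half by Lemma 5, with $w=r_a$, $\rho=2-(i+1)\eta$, and $\varepsilon=K^i\delta$. Any orbit through $(t,g)$ of norm $\le\rho$ is within $\varepsilon$ of $r$ on the first half. It is therefore within $K\varepsilon$ of the continuation on the second.

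At level $h$ we have $2-h\eta\ge1+\eta$. A last application of Lemma 5, with $w=x_0$ and $\rho=1$, gives error at most $K^{h+1}\delta=2^{B-N}$. ∎

**2.4.** *Proof of Theorem 3.* Let $T=2^h$ be the least power of two with $T\ge100(q+1)k(5R)^D$. Take $B$ as in 2.2, and put

$$N=q(B+1)+2h+5+p.$$

Then $h$ and $\log N$ are $O(L)$.

Fix $v$ and an admissible $y$. For real $0\le t\le T$ put $x_0(t)=t/T$ and $x_j(t)=F_j(tv/T)/R$. These functions take values in $[-1,1]$. They solve $x_j'=G_j$, where

$$G_0=\frac1T,\qquad G_j=\frac1{RT}\sum_i v_iP_{ji}(x_0v,y,Rx_1,\dots,Rx_j).$$

On the complex polydisc $\|x\|\le5$ we have $|G_j|\le c:=1/(100(q+1))$. So the flow $\Phi^\zeta(x)$ is holomorphic for $\|x\|\le4$ and $|\zeta|\le2$, and there

$$|\Phi_j^\zeta(x)-x_j|\le c|\zeta|.\tag{5}$$

Since the system is triangular, $\Phi_j^\zeta$ depends only on $x_0,\dots,x_j$.

Let $\mathcal D=\sum_jG_j\,\partial/\partial x_j$, and define

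$$E_j^\pm=\sum_{n=0}^N\frac{(\pm1)^n}{n!}\,\mathcal D^nx_j.\tag{6}$$

This is a polynomial in $v,y,x_0,\dots,x_j$ of degree at most $d=2DN+1$. It is the Taylor polynomial of $\Phi_j^\zeta$ in $\zeta$, evaluated at $\pm1$. Cauchy's inequalities applied to (5) give two estimates.

(i) $|E_j^\pm-\Phi_j^{\pm1}|\le2^{-N}$ on $\|x\|\le4$.

(ii) For $|x_j|\le4$, moving $x_0,\dots,x_{j-1}$ by at most $\varepsilon$ within $[-2,2]$ changes $\Phi_j^{\pm1}$ by at most $\varepsilon$.

For $j=1,\dots,q$ in turn, we compute approximations $\hat x_j(t)$ at all integer times, with error at most $2^{j(B+1)-N}$. The values $\hat x_0(t)=t/T$ are exact. At stage $j$ put

$$\varphi_t^+(w)=\Phi_j^{1}\big(x_0(t-1),\dots,x_{j-1}(t-1),w\big),\qquad \varphi_t^-(w)=\Phi_j^{-1}\big(x_0(t),\dots,x_{j-1}(t),w\big).$$

By (5) and triangularity, these maps satisfy the assumptions of 2.2. The sequence $x_j(0),\dots,x_j(T)$ is an orbit of norm $\le1$, and it starts at $I_j(y)/R$.

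Define $f_t^\pm$ by the same formulas, with $E_j^\pm$ in place of $\Phi_j^{\pm1}$ and $\hat x_i$ in place of $x_i$. One round computes their coefficients. By (i) and (ii),

$$|f_t^\pm-\varphi_t^\pm|\le2^{-N_j},\qquad N_j=N-(j-1)(B+1)-1\ge B+h+5.$$

Lemma 6, with $N_j$ for $N$, now gives $\hat x_j$ with error at most $2^{B-N_j}=2^{j(B+1)-N}$.

The output is $Q(v,y,R\hat x_1(T),\dots,R\hat x_q(T))$. As a function of $\hat x(T)\in[-2,2]^q$, it has Lipschitz constant at most $DR(2R)^D\le T^2$. Its error is therefore at most $2^{2h+q(B+1)-N}\le2^{-p}$. We have used $O(qh)$ rounds, of size $(TNd)^{O(1)}=2^{O(L)}$. ∎

**2.5.** *Proof of Theorem 2.* Let $v^1,\dots,v^V$ be $\gamma$-shattered. Apply Theorem 3 with $p=\lceil\log(2/\gamma)\rceil$. Run the program on all $V$ points with a common $y$, and add a round that compares the outputs with the thresholds. Let $r=O(qL)$ be the number of rounds, and let $S=2^{O(L)}$ be the size of one copy. As $y$ varies, the last round produces all $2^V$ bit patterns.

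Fix the test bits of the first $i-1$ rounds. The values computed in round $i$ are then at most $VS$ polynomials in $y$, of degree at most $S^i$. Applying Theorem 1(a) to each round gives

$$2^V\le(8eVS^{r+1})^{lr}.$$

So $V\le lr\log V+O(lr^2L)$. Hence $V=O(lr\log(lr)+lr^2L)=O(lq^2L^3)$. ∎

## 3. PFAFFIAN CHAINS THAT COMPUTE

**3.1.** A *cascade* has $\nu\ge1$ clock bits and $r\ge1$ registers $X_1,\dots,X_r$, initially zero. It runs through the *slots* $\iota=0,\dots,2^\nu-1$. Let $b$ be the vector of binary digits of $\iota$. In slot $\iota$ the cascade executes, for $j=1,\dots,r$ in order,

$$\text{if }\ C_j(b,y,X_1,\dots,X_{j-1})>0\ \text{ then }\ X_j:=U_j(b,X_1,\dots,X_{j-1}).$$

Here $C_j$ and $U_j$ are polynomials of degree $\le2$ and norm $\le Z$, where $Z\ge2$. A register that is not written keeps its content.

Call $y\in[0,1]^l$ *regular* if, throughout the run, every content has absolute value $\le Z$ and every tested value of $C_j$ has absolute value $\ge1$.

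**LEMMA 7.** *For every cascade there is a Pfaffian scheme with one input, the same parameters, $q=O(\nu+r)$, $D=9$, and $R=(2^{\nu+r}Z)^{O(1)}$, with the following properties. Its chain is defined on the whole real line, and $\tau$ is the last member. Every regular $y$ is admissible, and for such $y$ the value $\tau((\iota+1)2^{-\nu},y)$ is within $1/2$ of the content of $X_r$ after slot $\iota$.*

**3.2.** *Proof.* Put

$$\vartheta=\frac1{3(r+1)},\qquad J=2\nu+r+2,\qquad\alpha=\pi2^{\nu-J},\qquad\lambda(v)=\frac{2^J}\pi\arctan(\alpha v).$$

The variable $\lambda$ serves as time. From $x-x^3/3\le\arctan x\le x$ we get

$$2^\nu v-\vartheta\le\lambda(v)\le2^\nu v\qquad(0\le v\le1).\tag{7}$$

*The clock.* The chain starts with $\omega=1/(1+\alpha^2v^2)$. We have $\omega'=-2\alpha^2v\omega^2$ and $\lambda'=2^\nu\omega$. Next come

$$c_i=\cos(2\pi2^{i-J}\lambda),\qquad s_i=\sin(2\pi2^{i-J}\lambda)\qquad(0\le i\le J).$$

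They extend the chain, because $c_0=2\omega-1$, $s_0=2\alpha v\omega$, and

$$c_{i+1}'=-2^{i+3}\alpha\omega c_is_i,\qquad s_{i+1}'=2^{i+2}\alpha\omega(2c_i^2-1).$$

*The registers.* Let $\sigma(x)=1/(1+e^{-x})$, and let $M\ge1$ be a constant chosen below. For $0\le i<\nu$ and $1\le j\le r$ adjoin

$$\beta_i=\sigma\big(-M\sin(\pi2^{-i}\lambda)\big),\qquad\chi_j=\sigma\big(M(\cos2\pi(\lambda-3j\vartheta)-\cos\pi\vartheta)\big).$$

The arguments of $\sigma$ here are affine in the clock functions. Finally adjoin $\kappa_1,F_1,\dots,\kappa_r,F_r$, in this order, where

$$\kappa_j=\sigma\big(Mv\,C_j(\beta,y,F_1,\dots,F_{j-1})\big),$$

$$\frac{dF_j}{d\lambda}=M\chi_j\kappa_j\big(U_j(\beta,F_1,\dots,F_{j-1})-F_j\big),\qquad F_j(0)=0.\tag{8}$$

Since $\sigma'=\sigma(1-\sigma)$, this is a Pfaffian chain in $v$. The derivatives of $\beta_i,\chi_j,F_j$ have degree $\le5$, and that of $\kappa_j$ has degree $\le9$. The initial values do not depend on $y$. Equation (8) is linear in $F_j$, so the chain exists for all real $v$. Set $\tau=F_r$.

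*The windows.* Instruction $j$ of slot $\iota$ is carried out while $\lambda$ lies in the window

$$[\iota+(3j-1)\vartheta,\ \iota+(3j+1)\vartheta].$$

The windows are disjoint, occur in the order of execution, and have distance $\ge2\vartheta$ from the integers. Put $\mu=\exp(-M\vartheta^22^{-\nu})$. The inequalities $\sigma(-x)\le e^{-x}$, $|\sin\pi x|\ge2\,\mathrm{dist}(x,\mathbb Z)$, and $\cos\pi\vartheta-\cos2\pi\vartheta\ge\vartheta^2$ give the following for $0\le v\le1$.

(a) In every window of slot $\iota$, each $\beta_i$ is within $\mu$ of the corresponding digit of $\iota$.

(b) We have $\chi_j\le\mu$ outside the windows of register $j$, and $\chi_j\ge1/2$ on the middle half of each of them.

(c) In any window, $v\ge2\vartheta2^{-\nu}$ by (7). Hence $\kappa_j\le\mu$ there if $C_j(\beta,y,F)\le-1/2$, and $\kappa_j\ge1/2$ if $C_j(\beta,y,F)\ge0$.

*The errors.* Let $Y=4Z^3$. When all arguments have absolute value $\le2Z$, this number bounds $|U_j|$ and the Lipschitz constants of $U_j$ and $C_j$. Put

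$$\xi=2^{\nu+1}MY\mu,\qquad\varepsilon_j=(4Y)^j\xi.$$

Choose $M=(2^{\nu+r}Z)^{O(1)}$ so large that $Y\varepsilon_r\le1/2$.

Fix a regular $y$. We claim that on $0\le v\le1$ we have $|F_j|\le2Z$, and that $F_j$ is within $\varepsilon_j$ of the current content of $X_j$ outside the windows in which $X_j$ is written. Assume this for the earlier registers.

By (8), each value of $F_j$ is a weighted average of its value at any earlier time and the intervening values of $U_j$. The weight of the earlier value is $\exp(-\int M\chi_j\kappa_j\,d\lambda)$. In particular $|F_j|\le Y$.

In a window of register $j$, the arguments of $C_j$ and $U_j$ are within $\varepsilon_{j-1}$ of their values in the cascade, by (a) and the induction hypothesis. So $C_j$ and $U_j$ have errors at most $Y\varepsilon_{j-1}\le1/2$.

By (b) and (c), $\chi_j\kappa_j\le\mu$ outside the windows in which $X_j$ is written. The total variation of $F_j$ there is at most $2^\nu\cdot M\mu\cdot2Y=\xi$.

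In a window in which $X_j$ is written, $\int M\chi_j\kappa_j\,d\lambda\ge M\vartheta/4$. At the end of the window the old value therefore has weight $\le\mu$. So $F_j$ is then within $2Y\mu+Y\varepsilon_{j-1}\le3Y\varepsilon_{j-1}$ of the new content. Adding $\xi$ gives at most $\varepsilon_j$.

Inside such a window, $F_j$ is an average of numbers within $\varepsilon_j$ of the old or the new content. Hence $|F_j|\le2Z$ everywhere, and the claim is proved.

By (7), the point $v=(\iota+1)2^{-\nu}$ comes after all windows of slot $\iota$ and before those of the next slot. This gives the assertion about $\tau$. All norms and all chain values on $[0,1]$ are at most $(2^{\nu+r}Z)^{O(1)}$. ∎

## 4. APPLICATION TO BOOLEAN FUNCTIONS

**4.1.** A *Pfaffian network* on inputs $v_1,\dots,v_n$ computes, node by node,

$$a_j=\sigma_j\big(p_j(v,a_1,\dots,a_{j-1})\big),$$

and outputs a polynomial in $v$ and the $a_j$. Each $p_j$ is a real polynomial. Each $\sigma_j$ belongs to a Pfaffian chain $g_{j1},g_{j2},\dots$ on $\mathbb R$; that is, $g_{ji}'(t)$ is a real polynomial in $t,g_{j1}(t),\dots,g_{ji}(t)$.

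For an integer $s\ge\max(n,2)$, the network has *complexity* $\le s$ if the following hold.

(a) The chains of all the nodes have at most $s$ members in total.

(b) The node, chain, and output polynomials have degree $\le s$ and at most $s$ monomials in total.

(c) Their coefficients, which are arbitrary reals, have absolute value $\le2^s$.

(d) $|g_{ji}(p_j)|\le2^s$ for all $j,i$ and all inputs $v\in[0,1]^n$.

The network computes $f:\{0,1\}^n\to\{0,1\}$ with *separation* $\gamma$ if its output is $\ge\gamma$ where $f=1$ and $\le-\gamma$ where $f=0$.

Recall that PSPACE/poly is the class of languages decidable in polynomial space with an advice string of polynomial length, depending only on the input length.

**THEOREM 8.** *For a language $\mathcal L\subseteq\{0,1\}^*$ the following are equivalent.*

(1) *$\mathcal L\in\mathrm{PSPACE/poly}$.*

(2) *For some polynomial $s(n)$ and every $n\ge1$, membership of $x\in\{0,1\}^n$ in $\mathcal L$ is computed by a Pfaffian network of complexity $\le s(n)$ with separation $2^{-2^{s(n)}}$.*

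(3) *For every $n\ge1$, membership is computed with separation $1/2$ by a one-node network of polynomial complexity,*

$$\sigma_n\Big(2^{-n}+\sum_{i=1}^n2^{-i}x_i\Big),$$

*where $\sigma_n$ belongs to a Pfaffian chain of degree $\le9$.*

Clearly (3) implies (2).

**4.2.** *Proof that* (1) *implies* (3). We use the standard encoding of polynomial space by quantified Boolean formulas [SM73], with the advice substituted and dummy variables added. It gives an even $m=n^{O(1)}$ and a polynomial size circuit $\Psi$ of NAND gates such that

$$x\in\mathcal L\iff\exists u_m\forall u_{m-1}\cdots\exists u_2\forall u_1\ \Psi(x,u).$$

Let $\nu=n+m$. Read the digits of a slot $\iota$, from the most significant, as $x_1,\dots,x_n,u_m,\dots,u_1$. Let $W_0(\iota)$ be the corresponding value of $\Psi$, and put

$$W_j(i)=1-W_{j-1}(2i)\,W_{j-1}(2i+1).$$

Two successive steps apply one pair $\exists\forall$. So if $[x]=\sum_i2^{n-i}x_i$, then $W_m([x])=1$ exactly when $x\in\mathcal L$.

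Our cascade begins with one register for each gate of $\Psi$, written in every slot. Let $O_0$ be the output gate. Then come registers $A_1,B_1,\dots,A_m,B_m$. We abbreviate $O_j=1-A_jB_j$. The instructions are:

- $A_j:=O_{j-1}$ if the last $j$ digits of $\iota$ are $01\cdots1$;
- $B_j:=O_{j-1}$ if they are $11\cdots1$.

Each condition is tested by the linear polynomial $1-2\cdot(\text{number of mismatched digits})$. A last register receives $2O_m-1$ in every slot. The run is regular, and $r$ and $Z$ are polynomial in $n$. The parameters are not used.

After slot $2^j(i+1)-1$ we have $O_j=W_j(i)$. Indeed, $A_j$ was last written in slot $2^{j-1}(2i+1)-1$, and $B_j$ in slot $2^{j-1}(2i+2)-1$. By induction on $j$ they received $W_{j-1}(2i)$ and $W_{j-1}(2i+1)$.

So after slot $2^m([x]+1)-1$, the last register holds $1$ if $x\in\mathcal L$ and $-1$ otherwise. Let $\sigma_n$ be the function $\tau$ of Lemma 7. That slot is read at the point $([x]+1)2^{-n}$, which is the argument in (3). For $x\in[0,1]^n$ this argument stays in $[0,1]$. The chain has polynomial length and bounded degree, and $R=2^{n^{O(1)}}$. Hence the complexity is polynomial. ∎

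**4.3.** That (2) implies (1) follows from a quantitative statement.

**THEOREM 9.** *There are a constant $c$ and a Turing machine with the following property. If a Pfaffian network of complexity $\le s$ computes $f$ with separation $2^{-2^s}$, then the machine computes $f$ in space $s^c$ from some advice string of length $\le s^c$.*

*Proof.* The advice begins with the *skeleton* of the network, that is, its description with all real numbers omitted. This takes $s^{O(1)}$ bits.

*The scheme.* Replace every coefficient by a parameter. Add a parameter for the value at $v=0$ of each function $g_{ji}(p_j)$. By the chain rule these functions, taken node by node, form a Pfaffian chain in $v$. Each node adds $O(s^2)$ to the degrees of its polynomials and multiplies their norms by $s^{O(s)}$.

The skeleton thus determines a scheme with integer coefficients and

$$k,q\le s,\qquad l\le2s,\qquad D=O(s^3),\qquad\log R=O(s^3).$$

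Its polynomials are given by straight-line programs of length $s^{O(1)}$. The actual network corresponds to an admissible parameter $y^*$, by 4.1(c) and (d).

Apply Theorem 3 with $p=2^s+1$. The program has $s^{O(1)}$ rounds and size $2^{s^{O(1)}}$. On input $(x,y^*)$, the test bit of its output is $f(x)$.

*Uniformity.* Each round is computed by an arithmetic circuit of fan-in two and depth $s^{O(1)}$, which can be generated from the skeleton in space $s^{O(1)}$. To see this, we go through the operations used.

- In (6), $\mathcal D$ acts on polynomials of degree $\le d$ in $O(s)$ variables, and terms of higher degree never arise. It is therefore given by a matrix of order $2^{s^{O(1)}}$. Its powers are obtained by repeated squaring.
- In (3), truncation commutes with composition of polynomials without constant term. So $[H_t]$ is obtained by a balanced tree of truncated compositions, each of depth $O(\log^2N)$.
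- Everything else consists of boundedly many layers of sums and products of $2^{s^{O(1)}}$ terms. This includes forming constants such as $2^{-N}$ and $1/n!$ from rationals with $s^{O(1)}$ bits.

*Removing the real numbers.* We follow the method of [CG97]. Run the program on all $2^n$ Boolean inputs at once, with $y$ indeterminate. Suppose the test bits at $y^*$ are known for the rounds before round $i$. The values in round $i$ are then rational polynomials in $y$. Store each as a dense integer polynomial with a positive common denominator.

The total circuit depth is $s^{O(1)}$, and $l\le2s$. So the number of these polynomials, their degrees, and their lengths are $2^{s^{O(1)}}$, with one bound for all rounds. By Theorem 1 they have $2^{s^{O(1)}}$ sign vectors, which can be listed in space $s^{O(1)}$. Append to the advice the position in this list of the sign vector at $y^*$. This costs $s^{O(1)}$ bits and determines every test bit of round $i$.

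The whole computation is a composition of $s^{O(1)}$ transformations of strings of length $2^{s^{O(1)}}$. Each transformation either evaluates one circuit layer on dense polynomials, or lists sign vectors and selects one. Each uses space $s^{O(1)}$. If intermediate symbols are recomputed on demand, the composition also uses space $s^{O(1)}$. The final string contains $f(x)$ for every $x$. ∎

This completes the proof of Theorem 8.

**COROLLARY 10.** (a) *All languages satisfying Theorem 8(2) have polynomial size threshold circuits if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

(b) *For almost all $f:\{0,1\}^n\to\{0,1\}$, every Pfaffian network of complexity $\le s$ that computes $f$ with separation $2^{-2^s}$ has $s\ge2^{\Omega(n)}$. This holds even though the activations may be chosen to suit $f$.*

*Proof.* Polynomial size threshold circuits decide exactly P/poly, so (a) follows from Theorem 8. For (b), Theorem 9 leaves at most $2^{s^c+1}$ computable functions out of $2^{2^n}$. ∎

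## 5. OPTIMALITY OF THE BOUNDS?

**5.1.** For formulas that are Pfaffian in inputs and parameters jointly, the bound of [KM97] has dominant term $(lq)^2$. It is suggested there that Khovanskii's factor $2^{q(q-1)/2}$ can be lowered to about $q^q$. This would give VC dimension $O(lq\log(lq))$ in bounded degree. When the chain itself is trained, no such bound independent of $R$ holds.

**THEOREM 11.** *Let $l\le n$ be powers of two. There is a Pfaffian scheme $A$ with one input, $l$ parameters, $q=O(n)$, $D=9$, and $R=2^{O(n^2)}$, such that $\mathrm{fat}_{1/2}(A)\ge ln^2$.*

*Proof.* Encode $ln^2$ arbitrary bits as integers $0\le d_{aj}<2^n$, where $1\le a\le l$ and $1\le j\le n$. Put $y_a=\sum_jd_{aj}2^{-nj}$.

Divide the clock bits into four fields $(a,j,i,u)$, from the most significant. The first three range over $l$, $n$, and $n$ values, and $0\le u<2^n$. Let $u_1,\dots,u_n$ be the digits of $u$. Using $O(n)$ registers written in every slot, compute by successive products the indicators $e_a$, $e_j'$, $e_i''$ of the values of the first three fields.

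Next come registers $X_1,\dots,X_n$. Register $X_j$ receives $u$ when

$$1+2\Big(2^{n^2}\sum_ae_ay_a-\sum_{t<j}2^{n(n-t)}X_t-2^{n(n-j)}u\Big)-2^{n^2+2}(1-e_j')>0.$$

The left side is an odd integer, and it is negative unless the second field equals $j$. Suppose the first two fields are $(a,j)$. By induction $X_t=d_{at}$ for $t<j$, so the condition says that $u\le d_{aj}$. Thus $X_j=\min(u,d_{aj})$ during each sweep of $u$.

A last register receives $2\sum_ie_i''u_i-1$ when $1+2\big(\sum_je_j'X_j-u\big)>0$. In the sweep $(a,j,i)$ it is last written at $u=d_{aj}$. At the end of that sweep it therefore holds $\pm1$, according to the $i$th digit of $d_{aj}$.

All these runs are regular, with $Z=2^{O(n^2)}$ and $\nu,r=O(n)$. By Lemma 7, the ends of the $ln^2$ sweeps are $1/2$-shattered with zero thresholds. ∎

**5.2.** A polynomial gap remains between Theorems 2 and 11. The larger question is whether the bound $R$ and the margin can be removed. Both enter our proof through the order $N$ of the Taylor expansions. We do not know whether the class of all Pfaffian functions with chains of length $q$ and bounded degree has VC dimension polynomial in $q$, even in one variable.
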